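# On the Best Possible Samples for the Fast Informed Bound: Three Regimes in the Number of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulation-based AA-FIB algorithm of Ermis, Park and Yang replaces the model of a partially observable Markov decision process (POMDP) by $n$ samples per state–action pair. This paper determines, up to a factor of $\log n$, how small the residual of the sampled solution can be made by *any* choice of samples and probability weights. We assume that the sample is stored and reused, that it is chosen without seeing the reward, and that each state–action pair has at most $D+1$ successor states, with $D\ge2$ fixed. In the worst case over models with $A$ actions and rewards in $[-1,1]$, the best residual is of order

$$\frac{\gamma}{1-\gamma}\;n^{-\frac12-\frac{3}{2D}}\,\min\Big\{A,\ (An^{1/D})^{\frac{D-1}{D+1}},\ n^{\frac{D-1}{D}}\Big\}^{1/2}.$$

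The lower bound has no logarithmic loss and holds even if the sample is chosen with full knowledge of the dynamics. The upper bound uses this knowledge.

## I. Introduction

Exact planning in POMDPs is intractable, so offline solvers often work with relaxations. The *fast informed bound* (FIB) [2] is a relaxation that keeps one $\alpha$-vector per action. Ermis, Park and Yang [1] compute it with Anderson acceleration (AA). They also propose a version in which the FIB operator is estimated from samples. If the estimation error stays below $\varepsilon$, they show that the lower limit of the residual is at most $\frac{1+\gamma}{1-\gamma}\varepsilon$. A maximum entropy extension, with further error bounds, appears in [3].

The bound in [1] takes $\varepsilon$ as given, and the effect of the sample size is examined there only by experiment. One may hope to do much better than independent sampling by stratifying, by reweighting, or by optimizing the sample against the model. The objective of this work is to find the limit of all such improvements.

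We will see that this amounts to integrating maxima of $A$ affine functions of $D$ variables with $n$ nodes. Two extreme cases have been studied. The case $A=2$ is the approximation of zonoids by zonotopes, whose optimal error is $n^{-1/2-3/(2D)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [4], and the upper bound to Matoušek [5] and Siegel [6]. Li, Lin and Woodruff [7] extended the lower bound to arbitrary data structures. At the other extreme, integrating all convex functions against Lebesgue measure has deterministic error $n^{-2/D}$ [8]. These results do not say how the error grows with $A$. To our knowledge, the joint dependence on $n$ and $A$ has not been determined.

For $d=D+1\ge3$ successor states, define

$$\Lambda(n,A):=\min\Big\{A,\ (An^{1/D})^{\frac{D-1}{D+1}},\ n^{\frac{D-1}{D}}\Big\},\qquad R(n,A):=n^{-\frac12-\frac3{2D}}\Lambda(n,A)^{1/2}.$$

The three terms of the minimum are active in turn, with transitions at $A=n^{(D-1)/(2D)}$ and at $A=n$. For example, with three successor states,

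$$R(n,A)=\min\{A^{1/2}n^{-5/4},\ A^{1/6}n^{-7/6},\ n^{-1}\}.$$

Our results are as follows, with constants depending only on $d$.

First, for every $n$ and $A$ we construct dynamics on which every stored sample of size $n$ leaves a residual of order $\frac{\gamma}{1-\gamma}R(n,A)$ or more for some reward. This concerns the solution of the sampled equation, so acceleration cannot remove it.

Second, we show that all dynamics with at most $d$ successors admit a sample that attains this order, up to a factor $\log(2n)$, for all rewards at once. The number of observations plays no role in this bound.

Third, we give two complements. If the reward is fixed before a random sample is drawn, the exponent $\frac12+\frac3{2D}$ remains optimal, but the polynomial growth in $A$ disappears. Moreover, the lower bound for uniform evaluation of the FIB update extends from samples to arbitrary $n$-bit descriptions.

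## II. Background

Throughout, $d=D+1\ge3$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\lambda(f):=\int f\,d\lambda$. Inspecting the three terms of $R$ shows that

$$K^{-2}R(n,A)\le R(Kn,A)\le K^{-2/D}R(n,A)\qquad(K\ge1).\tag{1}$$

### A. Fast Informed Bound and Sample Designs

Consider finite state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$ with $|\mathcal A|=A\ge2$, transition probabilities $T^{s,a}_{s'}$, and observation probabilities $\Omega^{s',a}_o$. We call these data the *dynamics*. They have *branching at most $d$* if each $(s,a)$ has at most $d$ successors, that is, states $s'$ with $T^{s,a}_{s'}>0$. A *reward* is a function $r:\mathcal S\times\mathcal A\to[-1,1]$, and $\gamma\in(0,1)$ is the discount factor. The FIB operator and its residual are

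$$(F\alpha)_a(s):=r(s,a)+\gamma\sum_{o}\max_{a'}\sum_{s'}\Omega_o^{s',a}T_{s'}^{s,a}\alpha_{a'}(s'),\qquad G(\alpha):=\alpha-F\alpha .$$

A *design of size $n$* assigns to each $(s,a)$ at most $n$ triples $(s_j',o_j,p_j)$. Here $s_j'$ is a successor of $(s,a)$, $o_j\in\mathcal O$, and the weights $p_j\ge0$ sum to one. The design defines

$$(\hat F\alpha)_a(s):=r(s,a)+\gamma\sum_o\max_{a'}\sum_{j:\,o_j=o}p_j\,\alpha_{a'}(s_j').$$

The simulation-based operator of [1], with exact rewards, is the case of independent draws and $p_j=1/n$.

Both $F$ and $\hat F$ are $\gamma$-contractions in $\|\cdot\|_\infty$. Their fixed points $\alpha^\star$ and $\hat\alpha$ have norm at most $1/(1-\gamma)$. Any iteration converging to $\hat\alpha$, accelerated or not, has limiting residual $G(\hat\alpha)=\hat F\hat\alpha-F\hat\alpha$. In particular, the quantity $\varepsilon$ of [1] is then at least $\|G(\hat\alpha)\|_\infty$.

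### B. Designs as Quadrature Rules

Identify the distributions on $d$ states with the simplex $X:=\{x\in\mathbb R^D_{\ge0}:\sum_ix_i\le D\}$ through barycentric coordinates. Note that $[0,1]^D\subset X$.

Let $\mathcal F_A$ be the class of maxima of at most $A$ affine functions on $\mathbb R^D$, each bounded by $1$ in absolute value on $X$. For a compactly supported signed measure $\lambda$, set

$$\|\lambda\|_A:=\sup_{f\in\mathcal F_A}|\lambda(f)|.$$

Seminorms of this kind are used to compare statistical experiments through problems with $A$ decisions [9]. Any maximum of $A$ affine functions with coefficients bounded by a constant belongs to $C\mathcal F_A$. Also, $\mathcal F_A$ is contained in the class $\mathcal C$ of convex $2$-Lipschitz functions on $\mathbb R^D$ with $|f(0)|\le1$.

Fix $(s,a)$. Let $\mu$ be the law of the posterior distribution of $s'$ given the random observation. It is a finitely supported probability measure on $X$, and it lives on a face of $X$ if there are fewer than $d$ successors. Let $\nu$ be the corresponding measure for the design, which has at most $n$ atoms. With $f_\alpha(b):=\max_{a'}\sum_{s'}b(s')\alpha_{a'}(s')$, we have

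$$(\hat F\alpha-F\alpha)_a(s)=\gamma\,(\nu-\mu)(f_\alpha),\qquad f_\alpha\in\|\alpha\|_\infty\mathcal F_A.\tag{2}$$

### C. Auxiliary Results

Besides the inequalities of Khintchine and Hoeffding, we use four known results.

* **(T1)** [10] For $0<\eta\le1$, the class $\mathcal C$ contains an $\eta$-net for the supremum norm on $X$ of size at most $\exp(C\eta^{-D/2})$.
* **(T2)** [11] The functions on a fixed cube whose derivatives of orders $0,\dots,2D$ are bounded by $M\ge1$ have a $1$-net for the supremum norm of size at most $\exp(C\sqrt M)$.
* **(T3)** [12] If $\Psi:\mathbb R^N\to\mathbb R$ is convex and $L$-Lipschitz and $\sigma$ is uniform on $\{\pm1\}^N$, then $\Pr(|\Psi(\sigma)-\mathbb E\Psi(\sigma)|\ge t)\le Ce^{-ct^2/L^2}$.
* **(T4)** [13] For a fixed ball $B\subset\mathbb R^D$ and $0<V\le1/2$, some set of at most $CV^{-1}\log(1/V)$ points of $B$ meets every simplex in $B$ of volume at least $V$.

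## III. Limits of the Simulation Method

We first solve the quadrature problem and then return to POMDPs.

### A. A Hard Observation Model

Let $1/h\ge2$ be an integer, $N:=h^{-D}$ and $m:=D-1$. Write points as $(u,t)\in\mathbb R^m\times\mathbb R$, and let $Q:=[-D-1,D+1]^D$. For $\theta\in[0,1]^m$ and a parameter $\beta\ge0$, define the thin tent

$$H_\theta(u,t):=\big(h-\beta\|u\|_1-|t-\theta\cdot u|\big)_+ .$$

One additional action can add one such tent to a convex function, by cutting off a vertex of its graph. Many tents can be switched on independently, as with Schmidt's caps in discrepancy theory [14]. Their errors therefore add in absolute value.

**Lemma 1.** *For every $A\ge2$ there are $w\in[h,1]$ and $\beta$, with either $\beta=2h/w$ or $(\beta,w)=(0,1)$, such that $w^{-m}\ge c\Lambda(N,A)$ and*

$$\int_Q|\lambda*H_\theta(z)|\,dz\le Cw^m\|\lambda\|_A$$

*for all $\theta\in[0,1]^m$ and all finite signed measures $\lambda$ on $Q$.*

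*Proof.* Let $C_1>2$ be the constant specified below.

Suppose first that $A<C_1$, and take $(\beta,w)=(0,1)$. Then $\Lambda(N,A)\le C_1$. We have $(h-|y|)_+=(y+h)_+-2y_++(y-h)_+$. Thus, for $z\in Q$, the function $H_\theta(z-\cdot)$ is a signed sum of three elements of $C\mathcal F_2$, and the claim follows.

Suppose now that $A':=A/C_1\ge1$. Define

$$w^{-m}:=\Lambda(N,A')=\min\{A',(A'/h)^{m/(m+2)},h^{-m}\},\qquad\beta:=2h/w,\qquad\omega:=\min\{1,2w^2/h\}.$$

Then $h\le w\le1$ and $w^{-m}\ge\Lambda(N,A)/C_1$. Moreover,

$$2h\le\omega\le1,\qquad\omega\beta/w\le4,\qquad w^{-m}/\omega\le A'.$$

Let $q_w$ be the piecewise linear interpolant of $y\mapsto y^2$ with knots $w\mathbb Z$, and put

$$g(u,t):=\frac{\omega\beta}{w}\sum_{j=1}^mq_w(u_j)+q_\omega(t).$$

For a lattice point $v=(u_v,t_v)\in w\mathbb Z^m\times\omega\mathbb Z$, let $\ell_v$ be the tangent at $v$ to the quadratic that $g$ interpolates. Then

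$$g-\ell_v\ge\omega\big(\beta\|u-u_v\|_1+|t-t_v|\big),$$

with equality when $\|u-u_v\|_\infty\le w$ and $|t-t_v|\le\omega$. Hence $(\ell_v+\omega h-g)_+=\omega H_0(\cdot-v)$. These tents are positive on disjoint sets. For every set $V$ of lattice points, it follows that

$$g_V:=g+\omega\sum_{v\in V}H_0(\cdot-v)=\max\Big\{g,\ \max_{v\in V}(\ell_v+\omega h)\Big\}.$$

Let $S(u,t):=(u,t-\theta\cdot u)$ and $y\in[0,w]^m\times[0,\omega]$. For $x\in Q$, the point $Sx-y$ lies in a fixed box. The number of lattice cells and tents meeting this box is at most $C_1w^{-m}/\omega$, where $C_1$ depends only on $d$. This specifies $C_1$. On $Q$, the function $x\mapsto g_V(Sx-y)$ is therefore a maximum of at most $A$ affine functions with bounded coefficients.

Apply this to the set of $v$ with $\lambda(H_0(S\cdot-y-v))>0$ and to its complement, and subtract. Since $H_\theta=H_0\circ S$ is even, we obtain

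$$\omega\sum_v\big|\lambda*H_\theta\big(S^{-1}(y+v)\big)\big|\le C\|\lambda\|_A .$$

Integrating over $y$ and using $\det S=1$ completes the proof. ∎

We next average over the orientation of the tents, in the spirit of Beck's Fourier method [15]. With $w$ and $\beta$ from Lemma 1, define

$$\varphi_\theta(u,t):=\sum_{j=0}^m(-1)^j\binom mjH_\theta(u,t-2hj).$$

For compactly supported $\rho\in L^2(\mathbb R^D)$, define the seminorm

$$\Phi(\rho):=w^{-m}\int_{[0,1]^m}\int_{[-1,2]^D}|\rho*\varphi_\theta(z)|\,dz\,d\theta .$$

Fix a smooth probability density $\kappa_0$ supported in $\{\|x\|_1\le1/16\}$, and let $\kappa(x):=N\kappa_0(x/h)$. Bounded translates of elements of $\mathcal F_A$ lie in $C\mathcal F_A$, so $\|\lambda*\kappa\|_A\le C\|\lambda\|_A$. Lemma 1 then gives

$$\Phi(\lambda*\kappa)\le C\|\lambda\|_A\quad\text{for all finite signed measures $\lambda$ on $X$.}\tag{3}$$

Let $x_1,\dots,x_N$ be the centers of the cubes of side $h$ that tile $[0,1]^D$. For $\sigma\in\{\pm1\}^N$, put

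$$\mu_\sigma:=\frac1N\sum_{i=1}^N(2+\sigma_i)\delta_{x_i},\qquad\epsilon:=w^{-m/2}h^{(D+3)/2}\ge cR(N,A).$$

**Lemma 2.** *There is $c_0=c_0(d)>0$ such that, for uniform $\sigma$ and every compactly supported $\rho\in L^2$,*

$$\Phi(\rho)\le C\epsilon\|\rho\|_2\qquad\text{and}\qquad\Pr\big(\Phi(\mu_\sigma*\kappa-\rho)\le c_0\epsilon\big)\le Ce^{-cN}.$$

*Proof.* Let a tilde denote the Fourier transform in $t$, and let $U:=\{u:\beta\|u\|_1<h\}$. Then

$$|\tilde\varphi_0(u,\xi)|\le|2\sin h\xi|^m\,h^2\,\mathbf 1_U(u).$$

The transform of $t\mapsto\rho*\varphi_\theta(u_0,t)$ is

$$\int\tilde\rho(u_0-u,\xi)\,\tilde\varphi_0(u,\xi)\,e^{-i\xi\theta\cdot u}\,du .$$

Plancherel's identity in $\theta\in\mathbb R^m$ produces a factor $(2\pi/|\xi|)^m$, and $\sin^2h\xi\le h|\xi|$. Hence

$$\iint|\rho*\varphi_\theta(u_0,t)|^2\,dt\,d\theta\le Ch^{m+4}\int_U\int|\rho(u_0-u,t)|^2\,dt\,du .$$

Integrate over $u_0\in[-1,2]^m$. The result is at most $Ch^{m+4}w^m\|\rho\|_2^2$, because $\min\{\operatorname{vol}U,3^m\}\le Cw^m$. The Cauchy–Schwarz inequality gives the first claim.

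For the second claim, let $\rho_\sigma:=N^{-1}\sum_i\sigma_i\kappa(\cdot-x_i)$ and $k_\theta:=\kappa*\varphi_\theta$. For each $z$, at most $C(w/h)^m$ of the numbers $k_\theta(z-x_i)$ are nonzero. By the Khintchine and Cauchy–Schwarz inequalities,

$$\mathbb E|\rho_\sigma*\varphi_\theta(z)|\ge\frac cN\Big(\frac hw\Big)^{m/2}\sum_i|k_\theta(z-x_i)| .$$

Consider the set $\{\|u\|_1\le w/8,\ |t-\theta\cdot u|\le h/4\}$, which has volume $cw^mh$. At its points shifted by any vector of $\ell_1$-norm at most $h/16$, we have $H_\theta\ge5h/16$, and the terms of $\varphi_\theta$ with $j\ge1$ vanish. Thus $k_\theta\ge h/4$ on this set. Its translates by the $x_i$ lie in $[-1,2]^D$, so

$$\mathbb E\Phi(\rho_\sigma)\ge c\,w^{-m}(h/w)^{m/2}\,w^mh^2=c\epsilon .$$

Write $\mu_\sigma*\kappa-\rho=\rho_\sigma+\rho'$, where $\rho'$ does not depend on $\sigma$. Let $\Psi(\sigma):=\Phi(\rho_\sigma+\rho')$. Since $\Psi(\sigma)+\Psi(-\sigma)\ge2\Phi(\rho_\sigma)$, we have $\mathbb E\Psi\ge c\epsilon$. The translates of $\kappa$ have disjoint supports, so $\|\rho_\sigma\|_2\le C|\sigma|/\sqrt N$ for all $\sigma\in\mathbb R^N$. By the first claim, the convex function $\Psi$ is $C\epsilon/\sqrt N$-Lipschitz. Now apply (T3). ∎

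The next lemma shows that there are too few essentially different $n$-point rules to approximate every $\mu_\sigma$.

**Lemma 3.** *Let $1\le n\le N$. The functions $\nu*\kappa$, where $\nu\ge0$ is a measure on $X$ with at most $n$ atoms and mass at most $3$, have an $L^2$-net of radius $C\sqrt{n/N}$ that consists of at most $\exp(C\sqrt{nN})$ compactly supported functions.*

*Proof.* Partition $[0,D]^D$ into $D^DN$ cubes $Q_j$ of side $h$, and let $M_j:=\lceil N\nu(Q_j)\rceil$. At most $n$ of these integers are nonzero, and their sum is at most $4N$. There are at most $(CN/n)^{2n}\le\exp(C\sqrt{nN})$ such sequences.

Fix one sequence. After rescaling space by $1/h$, the function $(\nu|_{Q_j})*\kappa$ is supported in a cube of side $2$. Its derivatives of orders $0,\dots,2D$ are bounded by $CM_j$. For each $j$ with $M_j>0$, approximate it within $1$ on that cube by (T2), and extend the approximation by zero. The number of choices is at most $\exp(C\sum_j\sqrt{M_j})\le\exp(C\sqrt{nN})$.

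The enlarged cubes have bounded overlap. The total error is therefore bounded by $C$ and supported on a set of volume at most $Cn/N$. ∎

**Proposition 1.** *For all $n\ge1$ and $A\ge2$ there is a probability measure $\mu$ with at most $Cn$ atoms, all interior to $X$, such that $\|\mu-\nu\|_A\ge cR(n,A)$ for every probability measure $\nu$ on $X$ with at most $n$ atoms.*

*Proof.* Let $K$ be a large constant and $1/h:=\lceil(Kn)^{1/D}\rceil$, so that $Kn\le N\le2^DKn$. For large $K$ we have $C\exp(C\sqrt{nN}-cN)<1$. By Lemma 2, some $\sigma$ then satisfies $\Phi(\mu_\sigma*\kappa-\rho)>c_0\epsilon$ for all $\rho$ in the net of Lemma 3. For every measure $\nu$ as in that lemma, and for large $K$,

$$\Phi\big((\mu_\sigma-\nu)*\kappa\big)\ge c_0\epsilon-C\epsilon K^{-1/2}\ge c_0\epsilon/2 .$$

The mass of $\mu_\sigma$ lies in $[1,3]$. Let $\mu$ be its normalization. Then

$$\Phi\big((\mu-\nu)*\kappa\big)\ge c_0\epsilon/6\tag{4}$$

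for all probability measures $\nu$ on $X$ with at most $n$ atoms. The result follows from (3) and (1). ∎

### B. A Nearly Optimal Design

As in [5], [6], we repeatedly remove a fixed fraction of the atoms by moving mass at random within small groups. Groups that are rarely cut by a hyperplane suffice for two actions. Here we need groups on most of which *every convex function* is almost affine.

In this subsection, $N$ is any integer above a sufficiently large constant $N_0$, and $h:=N^{-1/D}$. A *group* is a set $P$ of $D+2$ points of $X$. Its Jensen gap is

$$\Delta_P(f):=\frac1{D+2}\sum_{y\in P}f(y)-f\Big(\frac1{D+2}\sum_{y\in P}y\Big).$$

This is linear in $f$ and nonnegative for convex $f$.

Let $f$ be convex, and choose subgradients $\zeta_y\in\partial f(y)$. Subtracting from $f$ its tangent at $x$ gives

$$\Delta_P(f)\le\max_{y\in P}\,(\zeta_y-\zeta_x)\cdot(y-x)\quad\text{for every }x\in P.\tag{5}$$

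Suppose that $\lambda=\sum_{y\in P}c_y\delta_y$ annihilates affine functions and that $|c_y|\le1$. Subtracting a tangent at the centroid gives

$$|\lambda(f)|\le(D+2)\Delta_P(f).\tag{6}$$

**Lemma 4.** *There is $C_0=C_0(d)$ such that every finite set of at least $N/2$ points of $X$ contains $M:=\lfloor N/(4D+8)\rfloor$ disjoint groups $P_1,\dots,P_M$ of diameter at most $C_0h$ with*

$$\#\{i:\Delta_{P_i}(f)>\eta\}\le CNh^2/\eta\qquad\text{for all }f\in\mathcal C,\ \eta>0 .$$

*Proof.* We first treat a single $f\in\mathcal C$, using a device of Dudley [16]. Given at least $N/4$ points, the vectors $y+\zeta_y$ lie in a fixed box. By the pigeonhole principle, $D+2$ of them lie within $Ch$ of each other. All three terms on the right of

$$|(y+\zeta_y)-(x+\zeta_x)|^2=|y-x|^2+2(\zeta_y-\zeta_x)\cdot(y-x)+|\zeta_y-\zeta_x|^2$$

are nonnegative. By (5), the corresponding points form a group with

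$$\operatorname{diam}P\le C_0h,\qquad\Delta_P(f)\le C_0h^2.\tag{7}$$

To treat all $f$ at once, we use the reweighting method of Chazelle and Welzl [17]. Put $\eta_j:=4C_0h\,2^{-j}$ for $j\ge0$, and take $N_0$ so large that $\eta_0\le1$. By (5), every gap of a function in $\mathcal C$ on a group of diameter at most $C_0h$ is at most $\eta_0$.

For each $j$ with $\eta_j\ge h^2/2$, let $\mathcal N_j$ be an $\eta_j/4$-net from (T1). Suppose that $t<M$ groups have been selected. For $f\in\mathcal N_j$, let $n_t(j,f)$ count those on which the gap of $f$ exceeds $\eta_j/2$. Define

$$W_t(j,f):=\frac{2^{n_t(j,f)}}{|\mathcal N_j|\,(1+2C_0h^2/\eta_j)^t},\qquad W'(j,f):=\frac{W_t(j,f)}{1+2C_0h^2/\eta_j}.$$

Let $\bar f\in\mathcal C$ be the average of the net functions, over all pairs $(j,f)$, with weights proportional to $W'(j,f)/\eta_j$. At least $N/4$ points are unused. Select the next group $P$ among them by applying (7) to $\bar f$. By linearity of $\Delta_P$,

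$$\sum W_{t+1}\le\sum W'\cdot\Big(1+\frac{2\Delta_P(f)}{\eta_j}\Big)\le\sum W'\cdot\Big(1+\frac{2C_0h^2}{\eta_j}\Big)=\sum W_t .$$

Since $\sum W_0\le C\log N$, we conclude that

$$n_M(j,f)\le C\big(\log\log N+\eta_j^{-D/2}+Nh^2/\eta_j\big)\le CNh^2/\eta_j .$$

The last step uses $D\ge2$, $h^2/2\le\eta_j\le4C_0h$ and $Nh^2=h^{2-D}$.

Replacing a function by its nearest element of $\mathcal N_j$ changes each gap by at most $\eta_j/2$. This proves the claim for these $\eta_j$, and hence for $h^2\le\eta\le\eta_0$. For all other $\eta$ it is trivial. ∎

The middle regime of $R$ comes from the following lemma. It bounds the information needed to describe a convex function only where it bends sharply.

**Lemma 5.** *Let $N^{-2}/2\le\eta\le\eta_0$. The class $\mathcal C$ can be partitioned into at most $\exp(Ch\eta^{-(D+1)/2}\log^2N)$ parts with the following property. If $f$ and $g$ lie in the same part, and $P$ is a group with $\operatorname{diam}P\le C_0h$ and $\Delta_P(f)>\eta$, then $|f-g|\le4\eta$ on $P$.*

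*Proof.* Let $B$ be the ball of radius $D+3$ about the origin. Let $V:=c_1\eta^{(D+1)/2}/h$, with a small constant $c_1$ fixed below, and take $Z\subset B$ from (T4). Define

$$\psi_f(z):=\max_{y}\{z\cdot y-f(y)-|y|^2/2\}.$$

This function is bounded by $C$ on $B$. Partition $\mathcal C$ according to the integers $\lfloor\psi_f(z)/\eta\rfloor$, $z\in Z$. There are at most $(C/\eta)^{|Z|}$ parts, which is the claimed number.

Let $f,g,P$ be as in the statement, and fix $x\in P$. Consider the concave function

$$U_f(z):=z\cdot x-|x|^2/2-\psi_f(z)=\min_y\{f(y)-(z-x)\cdot(y-x)+|y-x|^2/2\}.$$

It satisfies

$$f(x)-|z-x-\zeta_x|^2/2\le U_f(z)\le f(x).\tag{8}$$

The same holds for $g$ with its own subgradient, and $|U_f-U_g|\le\eta$ on $Z$.

By (5), some $y\in P$ has $b:=(\zeta_y-\zeta_x)\cdot(y-x)>\eta$. The subgradient inequalities give

$$U_f(x+\zeta_y)\ge f(y)-\zeta_y\cdot(y-x)\ge f(x)-b .$$

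By concavity, $U_f\ge f(x)-\eta$ at the point $x+\zeta_x+(\eta/b)(\zeta_y-\zeta_x)$. This point is at distance at least $\eta/(C_0h)$ from $x+\zeta_x$. By (8), the same lower bound holds on the ball of radius $\sqrt\eta$ about $x+\zeta_x$. Thus $U_f\ge f(x)-\eta$ on a simplex $\Sigma\subset B$ of volume at least $c\eta^{(D+1)/2}/h$.

By affine invariance and continuity, there is $\vartheta=\vartheta(d)\in(0,1)$ with the following property. If we shrink $\Sigma$ by the factor $\vartheta$ toward each vertex and pick one point in each copy, then the chosen points span at least half the volume of $\Sigma$. Choose $c_1$ so that $V\le1/2$ and $V\le\min\{\vartheta^D,2^{-D-1}\}\operatorname{vol}\Sigma$.

Then $Z$ meets each shrunken copy. We obtain a simplex $\Sigma'$ with vertices in $Z\cap\Sigma$ and volume at least $2^DV$. At these vertices, and hence on all of $\Sigma'$, we have $U_g\ge f(x)-2\eta$. In particular, $g(x)\ge f(x)-2\eta$.

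For the other direction, (8) provides $z_g\in B$ with $U_g(z_g)=g(x)$. The simplex $(z_g+\Sigma')/2\subset B$ has volume at least $V$, so it contains some $z\in Z$. By concavity,

$$\tfrac12\big(g(x)+f(x)-2\eta\big)\le U_g(z)\le U_f(z)+\eta\le f(x)+\eta .$$

Hence $g(x)\le f(x)+4\eta$. ∎

**Proposition 2.** *Let $\mu$ be a finitely supported probability measure on $X$, and let $n\ge1$. There is a random probability measure $\nu$, supported on at most $n$ atoms of $\mu$, such that*

$$\mathbb E\|\nu-\mu\|_A\le CR(n,A)\log(2n),\qquad\mathbb E\,e^{t(\nu-\mu)(f)}\le\exp\big(Ct^2n^{-1-3/D}\big)$$

*for all $A\ge2$, $f\in\mathcal C$ and $t\in\mathbb R$.*

*Proof.* If $n\le N_0$, a single draw from $\mu$ suffices. Assume that $n>N_0$.

*One round.* Suppose that $\mu$ is carried by $N>n$ points, where zero masses are allowed. At least $N/2$ of them have mass at most $2/N$. Apply Lemma 4 to these points.

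Each group $P_i$ is affinely dependent. It therefore carries a signed measure $\lambda_i$ as in (6) whose largest coefficient has modulus $1$. The numbers $\tau$ with $\mu+\tau\lambda_i\ge0$ form a closed interval containing $0$. This interval lies in $[-C/N,C/N]$, because the mass of $P_i$ is preserved. At each endpoint, some point of $P_i$ has mass zero.

Let the $\tau_i$ be independent, with mean zero, and supported on these endpoints. Then

$$\mu':=\mu+\sum_i\tau_i\lambda_i$$

is a probability measure carried by $N-M$ points.

Put $a(f):=(\lambda_i(f))_{i\le M}$, so that $(\mu'-\mu)(f)=\tau\cdot a(f)$. For $f\in\mathcal C$, Lemma 4 and (6) give

$$\|a(f)\|_\infty\le Ch,\qquad\#\{i:|a_i(f)|>\eta\}\le CNh^2/\eta .\tag{9}$$

Integration in $\eta$ yields $|a(f)|^2\le CNh^3$ and $\|a(f)\|_1\le CNh^2\log N$. By Hoeffding's lemma,

$$\mathbb E\,e^{t(\mu'-\mu)(f)}\le\exp\big(Ct^2N^{-1-3/D}\big).\tag{10}$$

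We claim that

$$\mathbb E\|\mu'-\mu\|_A\le CR(N,A)\log N.\tag{11}$$

For $A\ge N$ we have $R(N,A)=h^2$, so (11) follows from the bound on $\|a(f)\|_1$.

*Chaining for $A<N$.* Let $j_*$ be the first index with $\eta_{j_*}\le N^{-2}$. For $0\le j\le j_*$, the set $a(\mathcal F_A)$ contains an $\ell_\infty$-net of radius $C\eta_j$ and size at most $e^{K_j}$, where

$$K_j:=C\min\{A,\ h\eta_j^{-(D+1)/2}\}\log^2N .$$

The first bound follows by rounding the $A(D+1)$ values of the affine pieces at the vertices of $X$. For the second, take $f$ and $g$ in the same part of Lemma 5. On each $P_i$, either both gaps are at most $\eta_j$ and (6) applies, or $|f-g|\le4\eta_j$. In both cases, $|a_i(f)-a_i(g)|\le C\eta_j$.

Let $a^j(f)$ be a net element nearest to $a(f)$, with all entries of modulus at most $\eta_j$ set to zero. Let $a^{-1}(f):=0$. By (9), the increment $a^j(f)-a^{j-1}(f)$ has at most $CNh^2/\eta_j$ nonzero entries, each of modulus at most $C\eta_j$. Its Euclidean norm is thus at most $Ch\sqrt{N\eta_j}$. As $f$ varies, it takes at most $e^{2K_j}$ values. The remainder satisfies $|\tau\cdot(a(f)-a^{j_*}(f))|\le CN^{-2}$.

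The maximal inequality for sub-Gaussian variables now gives

$$\begin{aligned}\mathbb E\|\mu'-\mu\|_A&\le CN^{-2}+\frac CN\sum_{j=0}^{j_*}h\sqrt{N\eta_jK_j}\\&\le CN^{-2}+\frac{Ch^{3/2}\log N}{\sqrt N}\sum_{j\ge0}\min\Big\{\frac{A\eta_j}h,\ \eta_j^{-\frac{D-1}2}\Big\}^{1/2}.\end{aligned}$$

The last sum is at most $C\sqrt A$, since $\eta_0=4C_0h$. Its terms also decay geometrically on both sides of $\eta=(h/A)^{2/(D+1)}$. Hence the sum is also at most $C(A/h)^{(D-1)/(2D+2)}$. Since $N^{-2}\le R(N,A)$, this proves (11).

*Iteration.* Repeat the round until at most $n$ points remain, and call the result $\nu$. The values of $N$ that occur exceed $n$ and decrease geometrically. Summing (11) with the help of (1) proves the first assertion. Applying (10) conditionally in each round proves the second. ∎

### C. Error Bounds for the Sampled Solution

We can now determine the best accuracy of the simulation method.

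**Theorem 1.** *Let $d\ge3$, $A\ge2$, $n\ge1$ and $\gamma\in(0,1)$.*

*(a) There are dynamics with $A$ actions, branching at most $d$, $1+d+dA$ states and at most $Cn$ observations such that, for every design of size $n$, some reward gives*

$$\|G(\hat\alpha)\|_\infty=\|\hat\alpha-\alpha^\star\|_\infty\ge\frac{c\gamma}{1-\gamma}R(n,A).$$

*(b) For all dynamics with $A$ actions and branching at most $d$, there is a design of size $n$ such that, for every reward and every $\alpha$,*

$$\|\hat F\alpha-F\alpha\|_\infty\le C\gamma\|\alpha\|_\infty R(n,A)\log(2n),\qquad\|G(\hat\alpha)\|_\infty\le\frac{C\gamma}{1-\gamma}R(n,A)\log(2n).$$

*Proof.* (a) Take $\mu$ from Proposition 1. Index its atoms by observations $o$, and regard them as distributions $b_o$ on $\{1,\dots,d\}$ with masses $\mu_o$. Let $\bar b:=\sum_o\mu_ob_o$, which has positive entries.

The states are a root $0$, the states $i\in\{1,\dots,d\}$, and absorbing states $z_{i,a}$. Every action leads from the root to $i$ with probability $\bar b(i)$. On arrival at $i$, observation $o$ has probability $\mu_ob_o(i)/\bar b(i)$. The posterior after a step from the root therefore has law $\mu$. Action $a$ leads from $i$ to $z_{i,a}$ with certainty. All states other than $1,\dots,d$ emit a fixed observation.

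Given a design, fix an action $a_0$, and let $\nu$ be the measure of the design at $(0,a_0)$. Proposition 1 provides $f(b)=\max_a\sum_ib(i)\bar\alpha_a(i)$ with $|\bar\alpha_a(i)|\le1$ and $|(\nu-\mu)(f)|\ge cR(n,A)$. Set

$$r(0,\cdot):=0,\qquad r(i,a):=\bar\alpha_a(i),\qquad r(z_{i,a},\cdot):=\bar\alpha_a(i).$$

Every design is exact at a pair with a single successor. Thus, away from the root, $\hat\alpha=\alpha^\star$ and the residual vanishes. In particular, $\hat\alpha_a(i)=\bar\alpha_a(i)/(1-\gamma)$. At the root, $G(\hat\alpha)$ and $\hat\alpha-\alpha^\star$ coincide. By (2), their $(0,a_0)$ entry is $\frac{\gamma}{1-\gamma}(\nu-\mu)(f)$.

(b) If $n<d$, any design works because $\|\nu-\mu\|_A\le2$. Otherwise, apply Proposition 2 at each $(s,a)$ with $\lfloor n/d\rfloor$ atoms, and take a realization whose error is at most the mean. Each atom $b$ of $\nu$ is the posterior of some observation $o_b$. Represent it by the at most $d$ triples $(s',o_b,\nu(\{b\})b(s'))$. The first bound follows from (2) and (1). The second follows by taking $\alpha=\hat\alpha$. ∎

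For a bounded number of actions, a good design thus beats the Monte Carlo exponent $1/2$. With $A\ge n$ actions and $d\ge6$, no design attains that exponent in the worst case.

Some independence from the reward is necessary for any lower bound. A designer who knew $\alpha^\star$ could match each $\mu(f_{\alpha^\star})$ exactly with two observations. In Theorem 1, one design must serve all rewards. Under the weaker requirement that it serve each fixed reward on average, we obtain the following.

**Corollary 1.** *Let $d,A,n,\gamma$ be as in Theorem 1. Consider random designs of size $n$ whose law does not depend on the reward, for dynamics with $A$ actions and branching at most $d$.*

*(a) For some dynamics, every random design has a fixed reward with*

$$\mathbb E\|\hat\alpha-\alpha^\star\|_\infty\ge\frac{c\gamma}{1-\gamma}\,n^{-\frac12-\frac3{2D}}.$$

*(b) For all dynamics, some random design satisfies, for every fixed reward,*

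$$\mathbb E\|\hat\alpha-\alpha^\star\|_\infty\le\frac{C\gamma\sqrt{\log(|\mathcal S|A)}}{(1-\gamma)^2}\,n^{-\frac12-\frac3{2D}}.$$

*Proof.* (a) Take the measure $\mu$ of Proposition 1 for two actions, so that $\beta=0$. Each tent is then a signed sum of three elements of $C\mathcal F_2$. Hence $\Phi(\lambda*\kappa)\le C\int|\lambda(f)|\,d\pi(f)$ for a probability measure $\pi$ on $\mathcal F_2$ that does not depend on $\lambda$. Average (4) over the design and exchange the integrals. We find a fixed $f\in\mathcal F_2\subset\mathcal F_A$ with $\mathbb E|(\nu-\mu)(f)|\ge cR(n,2)$. Now use the construction in Theorem 1(a).

(b) Use the random measures of Proposition 2 in the proof of Theorem 1(b). By contractivity, $\|\hat\alpha-\alpha^\star\|_\infty\le\|\hat F\alpha^\star-F\alpha^\star\|_\infty/(1-\gamma)$. The case $n<d$ is then immediate. Otherwise, by (2), each of the $|\mathcal S|A$ entries of $\hat F\alpha^\star-F\alpha^\star$ is sub-Gaussian with parameter $\frac{C\gamma}{1-\gamma}n^{-1/2-3/(2D)}$. The maximal inequality completes the proof. ∎

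Finally, the lower bound does not rely on the form of $\hat F$. The next statement covers, for example, a finite-precision neural network that replaces one component of the FIB update. It extends the $\ell_1$ lower bound of [7] from two affine pieces to any number.

**Corollary 2.** *Suppose that every finitely supported probability measure $\mu$ on $X$ is encoded in $n\ge1$ bits, from which $\mu(f)$ can be recovered within $\varepsilon$ for all $f\in\mathcal F_A$. Then $\varepsilon\ge cR(n,A)$.*

*Proof.* Choose $N$ as in the proof of Proposition 1, and encode the normalizations of the $\mu_\sigma$. The mass of $\mu_\sigma$ takes $N+1$ values. Some set of sign vectors of probability at least $2^{-n}/(N+1)$ therefore shares both code and mass. For large $K$, this probability exceeds the bound $Ce^{-cN}$ of Lemma 2.

Fix $\sigma'$ in this set, and apply Lemma 2 with $\rho=\mu_{\sigma'}*\kappa$. Together with (3), it gives $\sigma$ in the same set with

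$$cR(N,A)\le\|\mu_\sigma-\mu_{\sigma'}\|_A\le6\varepsilon .$$

The claim follows from (1). ∎

## IV. Conclusions and Future Work

For a fixed number $d\ge3$ of successor states, we determined the best worst-case residual that a stored, reward-independent sample can give the FIB method, up to one logarithmic factor. As the number of actions increases, the residual first grows like $A^{1/2}$, then like $A^{(D-1)/(2D+2)}$, and saturates at $A=n$.

Several questions remain open: $(i)$ whether a logarithmic factor is needed when $A$ grows with $n$, $(ii)$ how the constants depend on $d$, and $(iii)$ which power of $1-\gamma$ is correct in Corollary 1. In addition, the design of Section III-B uses the model and exponentially large nets, so an efficient construction would be of interest.
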